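# State-aware Sampling of an $N$-State Markov Source: Achievable Errors and the Complexity of Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An irreducible $N$-state Markov source is tracked over an erasure channel by a receiver that holds the last delivered sample. Under a state-aware randomized stationary policy, the sampling and success probabilities depend on the current source state, and no feedback is used. For two states, it is known that the best such policy may never sample one of them, even when sampling is free. We ask which states should be sampled for general $N$.

We first determine all vectors of per-state error probabilities that are achievable by time sharing among these policies. They form a polytope given by one inequality for each of the $N!$ orderings of the states and $N+1$ elementary inequalities. Membership can be tested with $N$ matrix inversions. We deduce that an optimal state-aware policy can be computed exactly in polynomial time, provided that the cost of an error depends only on the true state and there is no average sampling budget. If either of these two conditions is dropped, the problem is strongly NP-hard.

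## I. Introduction

In goal-oriented communication, an update is judged by its effect on the action taken at the receiver. A basic example is an actuator that acts on the last value it received from a Markov source. Since some states matter more than others, Salimnejad, Kountouris, and Pappas [1] proposed to give each state its own sampling probability. Their *state-aware randomized stationary* policy needs neither memory nor acknowledgments, and they optimized it for a two-state source.

Their solution has a surprising feature. In one of their examples, trying to correct every mismatch has average cost $0.489$, whereas never sampling state $0$ has cost $0.444$ [1, Tables II and III]. A delivered sample overwrites a value that may soon be needed again and that a poor channel is slow to restore.

With two states, withholding one of them simply freezes the receiver. With $N$ states there are $2^N-1$ sets that could be sampled, and the value of sampling a state depends on which other states are sampled. This paper asks *which states should be sampled, and whether they can be found without searching through the subsets*.

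### A. Related work

The cost of actuation error and the semantics-aware policy were introduced in [2]. Randomized stationary policies for structured $N$-state sources are analyzed in [3], [4], and general ergodic sources with an eavesdropper are treated in [5]. The work [6] studies achievable update rates and time sharing for two binary sources on a common channel. In [3]–[6], the source states do not receive individual sampling probabilities. The closest work therefore remains [1], which solves the two-state problem and gives the stationary distribution for one three-state family. We know of no optimization result for its policy on general sources.

When the transmitter knows the reconstructed state, the design problem is a Markov decision process [7], [8]. Sampling rates that depend on the last *received* state lead to a semi-Markov decision process [9]. A state-aware policy does not see the reconstructed state. It is thus a memoryless policy for a partially observed system, and optimizing such policies is NP-hard in general [10].

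Several of our tools are borrowed. Randomly stopped walks describe the roots of random spanning forests [11] and the Markov chain choice model [12]. In [12] the reward depends only on where the walk stops, whereas ours requires the walk to stop where it started. Algorithm 1 is the adaptive greedy algorithm for extended polymatroids, as presented by Bertsimas and Niño-Mora [13]. The passage from a convex extension to a polynomial algorithm follows Lovász [14] and Grötschel, Lovász, and Schrijver [15]. The new step is to prove that the tracking problem has the convexity that these methods require.

### B. Contributions

We consider any irreducible finite-state source, a receiver that holds its last sample, and independent erasures with state-dependent probabilities. Optimality always refers to state-aware randomized stationary policies or, where stated, to time sharing among them.

1. We characterize the per-state errors achievable with time sharing. Any feasible list of error targets can be met with at most $N$ nested sets of sampled states (Theorem 1).
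2. We show that, if all transitions are possible and every state suffers erasures, all $N!$ ordering inequalities are needed. In that case every nonempty set of states is the unique optimal set for some costs (Theorem 2).
3. For costs that depend only on the true state, and without an average sampling budget, we compute an optimal policy in polynomial time (Theorem 3).
4. We prove strong NP-hardness when the sampling budget of [1] is imposed, and also when there is no budget but the cost matrix is arbitrary (Theorem 4).

## II. System Model

The source $X(t)$ is an irreducible, possibly periodic, Markov chain on $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Its transition matrix is $P$ and its stationary distribution is $\mu$.

A sample taken in state $i$ is transmitted in the same slot and is delivered with probability $s_i\in(0,1]$. Given the source path, the channel outcomes are independent. Lost samples are discarded. The receiver sets $\hat X(t)=X(t)$ after a delivery and $\hat X(t)=\hat X(t-1)$ otherwise.

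A slot with $X(t)=i$ and $\hat X(t)=j\ne i$ costs $C_{i,j}\ge0$. If $\pi$ is the stationary distribution of $(X(t),\hat X(t))$, the average cost of actuation error is
$$P_E^C=\sum_{i\ne j}C_{i,j}\,\pi_{i,j}.$$
We call the cost *state-weighted* if $C_{i,j}=c_i$ for all $j\neq i$. Every two-state cost is of this form, and $c_i\equiv1$ gives the probability of a reconstruction error.

## III. Sampling and Transmission Policies

A state-aware randomized stationary policy samples with probability $\alpha_i$ whenever the source is in state $i$, independently of the past. Our $\alpha_i$ and $s_i$ are written $p_{\alpha_i^{\mathrm s}}$ and $p_{\mathrm s_i}$ in [1]. We identify a *policy* with its vector of delivery probabilities $a_i=\alpha_is_i\in[0,s_i]$.

We exclude $a=0$. This loses nothing, since a receiver frozen at $j$ has the same long-run behavior as one that is sent only state $j$, at any positive rate. We also use the following terms.

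1. *Set policy:* for a nonempty $S\subseteq\mathcal N$, the policy $S$ always samples the states in $S$ and never samples the others.
2. *Semantics-aware policy* [2]: a sample is taken whenever $X(t)\ne\hat X(t-1)$. It gives the same reconstruction as the set policy $\mathcal N$.
3. *Time sharing:* finitely many policies are used in turn, in blocks of growing length and for prescribed fractions of time. Long-run averages are the corresponding convex combinations. No feedback is needed.

## IV. Preliminary Performance Analysis

### A. Real-time Reconstruction Error

The value held by the receiver is found by reading the source backward until the last delivery. Let $Q_{ij}=\mu_jP_{ji}/\mu_i$ be the time-reversed transition matrix. The *$a$-walk* moves according to $Q$. At each visit to a state $k$, including the initial visit, it stops with probability $a_k$.

For the $a$-walk started at $i$, let $K^a_{ij}$ be the probability that it stops at $j$, and let $H^a_{iu}$ be the probability that it reaches $u$. If $Z$ is the unstopped chain and $T_u\geq 0$ is its hitting time of $u$, then
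$$H^a_{iu}=\mathbb E_i\prod_{0\le t<T_u}(1-a_{Z_t}).\tag{1}$$
Thus $H^a_{uu}=1$. Moreover, $H^a_{iu}$ does not depend on $a_u$ and is nonincreasing in the other coordinates of $a$.

**Lemma 1.** *Under a policy $a$, the chain $(X(t),\hat X(t))$ has the unique stationary distribution*
$$\pi_{i,j}=\mu_iK^a_{ij},\qquad K^a=\big(I-(I-A)Q\big)^{-1}A,\qquad A=\operatorname{diag}(a).\tag{2}$$

*Proof.* See Appendix A.

Define the *accuracy vector* $y(a)$ by
$$y_i(a)=K^a_{ii}=\Pr[\hat X(t)=i\mid X(t)=i].$$
The error probability in state $i$ is $1-y_i(a)$. The vector $y(S)$ is positive on $S$ and zero elsewhere, and $y(\{i\})$ is the $i$th unit vector.

**Lemma 2.** *Every matrix $K^a$ is a convex combination of the matrices $K^S$ of set policies. Hence, without a sampling budget, some set policy is optimal for any given cost matrix.*

*Proof.* See Appendix A.

### B. Cost of Actuation Error

For a state-weighted cost,
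$$P^C_E(a)=\sum_iw_i-w\cdot y(a),\qquad w_i=\mu_ic_i.\tag{3}$$
For a nonempty set $B$ and a state $u\notin B$, define
$$g_u(B;w)=w_u-\sum_{j\in B}w_jH^B_{ju}K^B_{uj}.\tag{4}$$
The first term is the value of being correct in state $u$. The second is the value of the correct reconstructions that samples of $u$ can overwrite.

**Lemma 3.** *Let $w\ge0$ and $\emptyset\ne B\subseteq T\subseteq\mathcal N$. Then*
$$w\cdot y(T)-w\cdot y(B)\ \ge\ \sum_{u\in T\setminus B}y_u(T)\,g_u(B;w),\tag{5}$$
*with equality if $|T\setminus B|=1$.*

*Proof.* See Appendix A.

**Remark 1.** Take two states $0,1$ with $P_{01}=p$ and $P_{10}=q$. Then $H^{\{1\}}_{10}=q(1-s_1)/(q+(1-q)s_1)$, and $g_0(\{1\};w)<0$ becomes
$$s_1<\frac{pC_{1,0}-qC_{0,1}}{pC_{1,0}+(1-q)C_{0,1}}.$$
This is the condition of [1, Remark 5] for never sampling state $0$.

**Remark 2.** Fix a source and a state-weighted cost. Sampling every state is optimal for all success probabilities if and only if $\mu_ic_i$ does not depend on $i$. Indeed, if $w$ is constant, then (4) is nonnegative because $\sum_jK^B_{uj}=1$, and (5) applies. Conversely, let all $s_i$ equal $s$ and let $s\to0$. Then (2) gives $y(\mathcal N)\to\mu$. For nonconstant $w$ we have $w\cdot\mu<\max_iw_i$, so a singleton is eventually better.

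## V. Achievable Error Vectors

It is suggested in [1, Remark 4] that several error metrics be considered jointly, as a vector. We do this for the per-state error probabilities. By Lemma 2, the accuracy vectors achievable with time sharing form the polytope
$$\mathcal Y=\operatorname{conv}\{y(S):\emptyset\ne S\subseteq\mathcal N\}.$$

### A. Weights Associated with an Ordering

Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be an ordering of the states. Its *prefixes* are $S_k=\{\sigma_1,\dots,\sigma_k\}$ for $1\le k\le N$, and we put $S_0=\emptyset$. The vectors $y(S_1),\dots,y(S_N)$ form a triangular basis of $\mathbb R^N$. There is therefore a unique vector $\theta^\sigma$ with
$$\theta^\sigma\cdot y(S_k)=1,\qquad k=1,\dots,N.\tag{6}$$
These are the weights under which all prefixes of $\sigma$ are equally good. By the equality case of Lemma 3,
$$\theta^\sigma_{\sigma_1}=1,\qquad \theta^\sigma_u=\sum_{j\in S_k}\theta^\sigma_jH^{S_k}_{ju}K^{S_k}_{uj}\quad\text{for }u=\sigma_{k+1}.\tag{7}$$
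In particular, $\theta^\sigma\ge0$.

We call the system *nondegenerate* if $P_{ij}>0$ for all $i\ne j$ and $s_i<1$ for all $i$.

**Lemma 4.** *For every ordering $\sigma$ and every $1\le k<N$,*
$$\theta^\sigma\cdot y\big(S_{k-1}\cup\{\sigma_{k+1}\}\big)\le1.$$
*The inequality is strict if the system is nondegenerate.*

*Proof.* See Appendix B.

### B. Decomposition into Nested Sets

**Algorithm 1.** Given $z\in\mathbb R^N_+$, set $r=z$. While $r\neq0$, repeat the following steps.

1. Set $S=\{i:r_i>0\}$ and compute $y(S)$ from (2).
2. Record $S$ and $\lambda_S=\min_{i\in S}r_i/y_i(S)$.
3. Replace $r$ by $r-\lambda_Sy(S)$.

Each round keeps $r$ nonnegative and shrinks its support. The algorithm thus uses at most $N$ matrix inversions, or $O(N^4)$ arithmetic operations.

**Lemma 5.** *Every $z\in\mathbb R_+^N$ has exactly one representation $z=\sum_{S\in\mathcal C}\lambda_Sy(S)$ in which $\mathcal C$ is a chain of nonempty sets and all $\lambda_S>0$. Algorithm 1 finds it.*

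*Proof.* The algorithm gives existence. In any such representation of $z\ne0$, the largest set $S$ is the support of $z$. The remainder $z-\lambda_Sy(S)$ is nonnegative and vanishes somewhere on $S$, which forces $\lambda_S=\min_{i\in S}z_i/y_i(S)$. Uniqueness follows by induction on the size of the support. ∎

Define $f(z)=\sum_{S\in\mathcal C}\lambda_S$. Call an ordering *compatible* with $z$ if every set of $\mathcal C$ is one of its prefixes. By (6), $f(z)=\theta^\sigma\cdot z$ for every compatible $\sigma$.

### C. The Achievable Region

**Theorem 1.** *For every irreducible source and all $s_i\in(0,1]$,*
$$f(z)=\max_\sigma\ \theta^\sigma\cdot z\qquad\text{for all }z\in\mathbb R^N_+,\tag{8}$$
*and*
$$\mathcal Y=\Big\{z\in\mathbb R^N_+:\ \sum_iz_i\ge1,\quad \theta^\sigma\cdot z\le1\ \text{ for every ordering }\sigma\Big\}.\tag{9}$$
*Given a nonzero target $z\ge0$, time sharing can achieve accuracy at least $z_i$ in every state $i$ if and only if $f(z)\le1$. In that case it suffices to use each set $S$ found by Algorithm 1 for a fraction $\lambda_S/f(z)$ of the time.*

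*Proof.* See Appendix C.

The next result shows that neither the ordering inequalities nor the candidate sets can be pruned in advance.

**Theorem 2.** *If the system is nondegenerate, the $N!$ inequalities $\theta^\sigma\cdot z\le1$ define distinct facets of $\mathcal Y$. Furthermore, each nonempty $S\subseteq\mathcal N$ is the unique optimal set for some state-weighted cost with all $c_i>0$.*

*Proof.* See Appendix D.

**Remark 3.** In the language of [13], identity (8) says that $\{\theta\ge0:\theta\cdot y(S)\le1\text{ for all }S\}$ is an extended polymatroid. In scheduling problems the performance region itself has this structure, and priority orders give its vertices. Here the structure appears in the space of cost weights, and orderings give facets of the performance region.

## VI. Optimization Problem

The $N$-state form of the problem in [1, Section VI] is
$$\underset{\alpha\in[0,1]^N\setminus\{0\}}{\text{minimize}}\quad P^C_E\qquad\text{subject to}\quad\sum_i\mu_i\alpha_i\le\eta,\tag{10}$$
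where $0<\eta\le1$. For $\eta=1$ there is no budget. Throughout this section the data are rational and encoded in binary, and $N$ is part of the input.

### A. State-weighted Costs without a Budget

**Theorem 3.** *Suppose that the cost is state-weighted and $\eta=1$.*

1. *A set policy that solves (10) exactly can be computed in polynomial time.*
2. *Suppose that time sharing is allowed, and that upper limits on further state-weighted costs are given as part of the input. In polynomial time, one can decide feasibility and, if the limits are feasible, compute an optimal solution that uses at most $N$ nested sets.*

*Proof.* We use the following result [15, Theorem 6.4.9]. Suppose that a polyhedron in $\mathbb R^N$ is defined by rational inequalities, each of encoding length at most a known bound $\varphi$. Suppose also that an oracle, given a rational point, either confirms membership or returns a separating hyperplane. Then one can maximize a rational linear function over the polyhedron exactly, or detect that it is empty, in oracle time polynomial in $N$, $\varphi$, and the length of the objective.

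By Cramer's rule, $\mu$ and all vectors $y(S)$ have encoding length polynomial in the input. By (6), so do all vectors $\theta^\sigma$.

To separate a point $z$ from (9), first check $z\ge0$ and $\sum_iz_i\ge1$, and then run Algorithm 1. If $f(z)\le1$, then $z\in\mathcal Y$ by Theorem 1. Otherwise, any compatible ordering gives the violated inequality $\theta^\sigma\cdot z\le1$. The coefficients $\lambda_S$ solve one triangular system with columns $y(S_k)$ and right-hand side $z$. They and the remainders $r$ therefore have polynomial length, and the oracle runs in polynomial time. The limits in part 2 have the form $w'\cdot z\ge b'$ with $w'\ge0$ and are checked directly.

We can thus decide feasibility and find a feasible $z^*$ that maximizes $w\cdot z$, which minimizes the cost by (3). Since $0<f(z^*)\le1$, the point $z^*/f(z^*)$ dominates $z^*$. It is a convex combination of the vectors $y(S)$ of at most $N$ nested sets, so it is also feasible and optimal. This proves part 2. When there are no further limits, the best of these sets is itself optimal, which proves part 1. ∎

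**Remark 4.** Per-state limits $\alpha_i\le\bar\alpha_i$, with $0<\bar\alpha_i\le1$, are also covered. It suffices to replace $s_i$ by $\bar\alpha_is_i$.

### B. Sampling Budgets and General Costs

**Theorem 4.** *Deciding whether some feasible policy in (10) has cost at most a given rational number is strongly NP-hard in each of the following cases:*

1. *the cost is state-weighted and $\eta$ is part of the input;*
2. *$\eta=1$ and the nonnegative cost matrix is arbitrary.*

*Proof.* See Appendix E.

Unless $\mathrm P=\mathrm{NP}$, the two-state solution of the constrained problem in [1] therefore has no exact polynomial-time extension to general sources.

## VII. Numerical Results

Consider three states with $P_{11}=P_{12}=1/2$, $P_{23}=P_{31}=1$, and all $s_i=1/2$. Then $\mu=(1/2,1/4,1/4)$. Table I is computed exactly from (2) and (3).

**Table I.** Accuracy vectors and average costs of the set policies.

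| $S$ | $y(S)$ | $P_E^C$ for $c=(5,3,3)$ | $P_E^C$ for $c=(5,5,1)$ |
|---|---|---|---|
| $\{1\}$ | $(1,0,0)$ | $1.5$ | $1.5$ |
| $\{2\}$ | $(0,1,0)$ | $3.25$ | $2.75$ |
| $\{3\}$ | $(0,0,1)$ | $3.25$ | $3.75$ |
| $\{1,2\}$ | $(4/5,\,3/5,\,0)$ | $1.55$ | $\mathbf{1.25}$ |
| $\{1,3\}$ | $(4/5,\,0,\,3/5)$ | $1.55$ | $1.85$ |
| $\{2,3\}$ | $(0,\,2/3,\,2/3)$ | $3$ | $3$ |
| $\{1,2,3\}$ | $(8/11,\,6/11,\,6/11)$ | $\mathbf{15/11}$ | $15/11$ |

For $c=(5,5,1)$, the optimal set $\{1,2\}$ beats both the semantics-aware policy and every frozen receiver. For $c=(5,3,3)$, adding either state $2$ or state $3$ to $\{1\}$ raises the cost, while adding both lowers it. Adjusting one sampling probability at a time can thus stop at a suboptimal policy.

The cost is also not submodular in $S$ in general. For $c=(0,4,4)$, the costs of $\{1,2\}$ and $\{1,3\}$ sum to $14/5$, while those of their intersection and union sum to $32/11>14/5$.

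The ordering inequalities in (9) are
$$z_1+\tfrac13z_2+\tfrac16z_3\le1,\qquad \tfrac12z_1+z_2+\tfrac16z_3\le1,\qquad \tfrac14z_1+z_2+\tfrac12z_3\le1,$$
together with the three obtained by exchanging $z_2$ and $z_3$. For the target $z=(0.8,0.45,0.3)$, Algorithm 1 returns $\{1,2,3\}$, $\{1,2\}$, and $\{1\}$ with coefficients $0.55$, $0.25$, and $0.2$. These sum to one, so the target is achievable. Raising $z_2$ to $0.5$ gives $f(z)=61/60$, and the target becomes infeasible.

## VIII. Conclusions

We studied state-aware randomized stationary sampling of an irreducible finite-state source, with a receiver that holds its last sample. The per-state errors achievable with time sharing form an explicit polytope, and nested sets of sampled states suffice to meet any feasible targets. For state-weighted costs without an average budget, this gives an exact polynomial-time algorithm for choosing the states to sample. An average budget or an arbitrary cost matrix makes the problem strongly NP-hard. Our optimization algorithm relies on the ellipsoid method, and we have not addressed combinatorial algorithms or approximation in the two hard cases.

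## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* Every stationary distribution has first marginal $\mu$, and hence satisfies
$$\pi_{i,j}=\mu_ia_i\mathbf 1\{i=j\}+(1-a_i)\sum_k\pi_{k,j}P_{ki}.$$
Thus $M_{ij}=\pi_{i,j}/\mu_i$ solves $M=A+(I-A)QM$. Conditioning on the first step shows that $K^a$ solves the same equation. Since $Q$ is irreducible and $a\neq0$, the walk stops almost surely. Hence $((I-A)Q)^t\to0$, and the solution is unique.

*An identity for adding states.* The strong Markov property at the first visit to $u$ gives
$$K^a_{iu}=H^a_{iu}\,y_u(a).\tag{11}$$
Let the policy $a$ vanish on a set $D$, and let the policy $b$ agree with $a$ outside $D$. Run the $b$-walk and, if it stops at some $u\in D$, continue from $u$ as an $a$-walk. Since the $a$-walk never stops in $D$, the result is an $a$-walk. Therefore
$$K^a_{ij}=K^b_{ij}\mathbf 1\{j\notin D\}+\sum_{u\in D}K^b_{iu}K^a_{uj}.$$
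Using (11), we obtain
$$K^b_{ij}-K^a_{ij}=\sum_{u\in D}y_u(b)\,H^b_{iu}\big(\mathbf 1\{j=u\}-K^a_{uj}\big).\tag{12}$$

*Lemma 2.* Suppose that $0<a_u<s_u$. Let $a^0$ and $a^1$ be obtained by replacing $a_u$ with $0$ and $s_u$, respectively. If $a^0=0$, then $K^a=K^{\{u\}}$ and we are done. Otherwise, (12) with $D=\{u\}$ gives
$$K^a=K^{a^0}+y_u(a)R,\qquad K^{a^1}=K^{a^0}+y_u(a^1)R.$$
The matrix $R$ is the same in both equations because $H_{iu}$ does not depend on $a_u$.

Let $\rho=\sum_kQ_{uk}H^a_{ku}\le1$, which also does not depend on $a_u$. From $y_u=a_u+(1-a_u)\rho y_u$ we get $1/y_u=\rho+(1-\rho)/a_u$. Hence $0<y_u(a)\le y_u(a^1)$, and $K^a$ lies on the segment between $K^{a^0}$ and $K^{a^1}$. Induction on the number of coordinates with $0<a_u<s_u$ proves the first claim. The second follows because $P^C_E$ is linear in $K^a$.

*Lemma 3.* Apply (12) to the policies $B$ and $T$ with $i=j$. Multiply by $w_j$ and sum over $j$. Since $K^B_{uj}=0$ for $j\notin B$,
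$$w\cdot y(T)-w\cdot y(B)=\sum_{u\in T\setminus B}y_u(T)\Big[g_u(B;w)+\sum_{j\in B}w_j\big(H^B_{ju}-H^T_{ju}\big)K^B_{uj}\Big].\tag{13}$$
By (1), $H^B_{ju}\ge H^T_{ju}$, with equality when $T=B\cup\{u\}$. ∎

### B. Proof of Lemma 4

Write $\theta=\theta^\sigma$, $B=S_{k-1}$, $u=\sigma_k$, $v=\sigma_{k+1}$, and $T=B\cup\{u,v\}$.

If $k=1$, then (7) gives $\theta\cdot y(\{v\})=\theta_v=H^{\{u\}}_{uv}\le1-s_u<1$.

Let $k\ge2$. By (7), $g_u(B;\theta)=0$. Both $B$ and $T$ are prefixes and $\theta\geq0$, so Lemma 3 gives
$$0=\theta\cdot y(T)-\theta\cdot y(B)\ \ge\ y_v(T)\,g_v(B;\theta).\tag{14}$$
Hence $g_v(B;\theta)\le0$. The equality case of Lemma 3 now yields
$$\theta\cdot y(B\cup\{v\})=1+y_v(B\cup\{v\})\,g_v(B;\theta)\le1.$$

Suppose that the system is nondegenerate, and take $j=\sigma_1$, so that $\theta_j=1$. The path $j\to u\to v$ has positive probability under $Q$. Its factor in (1) is $1-s_j>0$ under $B$ and $(1-s_j)(1-s_u)$ under $T$. Hence $H^B_{jv}>H^T_{jv}$. Also, $K^B_{vj}\ge Q_{vj}s_j>0$. By (13), inequality (14) is strict, and so $g_v(B;\theta)<0$. ∎

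### C. Proof of Theorem 1

Let $\Gamma_\sigma$ be the closed cone generated by the vectors $y(S)$ of the prefixes of $\sigma$. By Lemma 5, these finitely many cones cover $\mathbb R^N_+$, and $z\in\Gamma_\sigma$ exactly when $\sigma$ is compatible with $z$. On $\Gamma_\sigma$ we have $f(z)=\theta^\sigma\cdot z$. Thus $f$ is continuous and positively homogeneous.

*Step 1: local convexity.* Call a point $z$ with positive coordinates *regular* if its chain has at least $N-1$ sets. Since the cones are closed, some neighborhood of $z$ is covered by the cones that contain $z$.

If the chain has $N$ sets, there is only one such cone, and $f$ is linear near $z$.

If the chain has $N-1$ sets, it contains $\mathcal N$ and misses exactly one cardinality $k<N$. There are then exactly two compatible orderings, $\sigma$ and $\tau$, and they differ by exchanging positions $k$ and $k+1$. By (6) and Lemma 4, every prefix $S$ of $\tau$ satisfies
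$$\theta^\sigma\cdot y(S)\le1=\theta^\tau\cdot y(S).$$
Hence $\theta^\sigma\cdot x\le\theta^\tau\cdot x$ on $\Gamma_\tau$. By symmetry, the reverse inequality holds on $\Gamma_\sigma$. It follows that $f(x)=\max\{\theta^\sigma\cdot x,\theta^\tau\cdot x\}$ near $z$.

In both cases, $f$ is convex on a ball around $z$.

*Step 2: global convexity.* The positive points that are not regular lie in finitely many linear subspaces $L$ of dimension at most $N-2$. Choose a positive $z$ outside all of them. Then choose a positive $z'$ outside all the subspaces $L+\mathbb Rz$, which have dimension at most $N-1$.

Every point of the segment $[z,z']$ is regular. The restriction of $f$ to this segment is locally convex, and therefore convex. Such pairs $(z,z')$ are dense in $\mathbb R^N_+\times\mathbb R_+^N$. By continuity, $f$ is convex on $\mathbb R^N_+$, and by homogeneity it is subadditive.

*Step 3: identity (8).* Fix $\sigma$ and $z\ge0$, and let $x$ be an interior point of $\Gamma_\sigma$. For small $t>0$,
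$$\theta^\sigma\cdot(x+tz)=f(x+tz)\le f(x)+tf(z)=\theta^\sigma\cdot x+tf(z).$$
Thus $\theta^\sigma\cdot z\le f(z)$, and equality holds for a compatible ordering.

*Step 4: identity (9).* Since $f(y(S))=1$, identity (8) shows that every $y(S)$ satisfies all the ordering inequalities. Next, apply Lemma 3 with $w=(1,\dots,1)$, $T=S$, and a singleton $B\subseteq S$. The quantities (4) are nonnegative, so $\sum_iy_i(S)\ge1$. Hence $\mathcal Y$ is contained in the right-hand side of (9).

Conversely, let $z$ belong to the right-hand side, so that $0<f(z)\le1\le\sum_iz_i$. The point $z/f(z)$ lies in $\mathcal Y$ by Lemma 5. The point $z/\sum_iz_i$ lies in $\mathcal Y$ as a convex combination of unit vectors. Since $z$ lies between these two points, $z\in\mathcal Y$.

*Step 5: targets.* If $0\le z\le x$ for some $x\in\mathcal Y$, then (8) and $\theta^\sigma\ge0$ give $f(z)\le f(x)\le1$. Conversely, if $0<f(z)\le1$, the stated time sharing achieves $z/f(z)\ge z$. ∎

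### D. Proof of Theorem 2

Fix $\sigma$ and a nonempty set $T$ that is not one of its prefixes. Expand $y(T)=\sum_k\beta_ky(S_k)$ in the triangular basis. By the uniqueness in Lemma 5, some $\beta_k$ is negative. Comparing the coordinates at $\sigma_N$ gives $\beta_N\ge0$, so $k<N$.

Let $\tau$ be obtained from $\sigma$ by exchanging positions $k$ and $k+1$. Then $\theta^\tau\cdot y(S_l)=1$ for $l\ne k$, while $\theta^\tau\cdot y(S_k)<1$ by Lemma 4 applied to $\tau$. Therefore
$$(\theta^\tau-\theta^\sigma)\cdot y(T)=\beta_k\big(\theta^\tau\cdot y(S_k)-1\big)>0.$$
By Theorem 1, $\theta^\sigma\cdot y(T)<\theta^\tau\cdot y(T)\le1$.

The face of $\mathcal Y$ on which $\theta^\sigma\cdot z=1$ is thus exactly the simplex with vertices $y(S_1),\dots,y(S_N)$. It is a proper face of dimension $N-1$, hence a facet, and it determines $\sigma$.

Every nonempty $S$ is a prefix of some $\sigma$, so $y(S)$ is a vertex of $\mathcal Y$. Choose $d$ such that $y(S)$ is the unique maximizer of $d\cdot z$ on $\mathcal Y$. By nondegeneracy, the term $j=\sigma_1$ in (7) is positive, so all coordinates of $\theta^\sigma$ are positive. For small $t>0$, the vector $w=\theta^\sigma+td$ is positive, and $y(S)$ is the unique maximizer of $w\cdot z$. Take $c_i=w_i/\mu_i$. ∎

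### E. Proof of Theorem 4

In both reductions, all numbers are ratios of integers bounded by a polynomial in the size of the graph. The hardness is therefore strong.

**1) State-weighted costs with a budget.** Independent Set is NP-complete on cubic graphs [16]. By taking complements, Clique is NP-complete on regular graphs of degree at least two. Let $G=(V,E)$ be such a graph, with $n$ vertices and $m\ge n$ edges. Let $2\le k\le n$ be the required clique size, and assume that $\kappa=\binom k2\le m$.

The source has state space $\{0\}\cup E\cup V$. It moves from $0$ to a uniformly chosen edge, then to a uniformly chosen endpoint of that edge, and then back to $0$. By regularity, $\mu_0=1/3$, $\mu_e=1/(3m)$, and $\mu_v=1/(3n)$. Set
$$\delta=\frac1{16mn},\qquad\varepsilon=\frac\delta{4m},\qquad\eta=\frac13\Big(1+\frac\kappa m+\frac kn\Big).$$
Let $s_0=1-\varepsilon$, and let all other success probabilities be $1$. The costs are $c_0=1/\varepsilon$, $c_e=\delta$, and $c_v=1$.

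For a policy $a$, put $b=1-a_0\ge\varepsilon$, and let bars denote averages over $E$ or $V$. Let $\xi=\Pr[\hat X(t)\ne0\mid X(t)\in V]$. Then $1-y_0=b\xi$, so
$$\Delta:=3P^C_E-1-\delta=\frac b\varepsilon\,\xi-\bar y_V-\delta\bar y_E.$$
We claim that $G$ has a $k$-clique if and only if some feasible policy satisfies
$$\Delta\le-\frac{\delta(\kappa-1/4)}m.\tag{15}$$

Given a clique, sample state $0$ and the vertices and edges of the clique. This meets the budget, with $b=\varepsilon$, $\bar y_V=k/n$, and $\bar y_E=\kappa/m$. At a vertex outside the clique, the receiver holds $0$ unless the preceding sample of $0$ was lost. Hence $\xi\le k/n+\varepsilon$. This gives $\Delta\le\varepsilon-\delta\kappa/m$, which is (15).

Conversely, let a feasible policy satisfy (15). The probability that, in one period, the edge is delivered and the following vertex is not equals
$$\gamma=\frac1{2m}\sum_{e\in E}\sum_{v\in e}a_e(1-a_v).$$
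On this event, the receiver holds a value that is neither $0$ nor the current vertex. Thus $\xi\ge\bar y_V+\gamma$. A receiver that is correct at an edge cannot hold $0$ in the next slot, so also $\xi\ge\bar y_E$. Hence
$$\Delta\ge\Big(\frac b\varepsilon-1\Big)\bar y_E+\gamma-\delta\bar y_E.$$
The first two terms on the right are nonnegative. Together with (15), this implies
$$\bar y_E\ge\frac{\kappa-1/4}m,\qquad\gamma\le\delta,\qquad b\le(1+\delta)\varepsilon\le2\varepsilon.$$

The receiver can be correct at an edge without a delivery only if state $0$ was not delivered in the preceding slot. Thus $y_e\le a_e+b$, and
$$\bar a_E\ge\frac{\kappa-1/4}m-2\varepsilon.$$
Since $\alpha_0\ge a_0\ge1-2\varepsilon$, the budget then gives $\bar a_V\le k/n+1/(4m)+4\varepsilon$. Using $m\ge n$ and the value of $\varepsilon$, we obtain
$$\sum_ea_e\ge\kappa-\tfrac12,\qquad\sum_va_v\le k+\tfrac12.$$

Let $W=\{v:a_v>1-1/(2n)\}$. The second bound forces $|W|\le k$. Every edge not contained in $W$ has an endpoint with $1-a_v\ge1/(2n)$, so
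$$\sum_{e\not\subseteq W}a_e\le4mn\gamma\le\tfrac14.$$
The number of edges inside $W$ is therefore at least $\kappa-3/4$, and hence at least $\kappa$. Thus $W$ is a $k$-clique.

**2) General costs without a budget.** We reduce from unweighted Max Cut, which is NP-complete [16]. Let $G$ be a simple graph with vertex set $V$, $|V|=n$, and Laplacian matrix $L$. For $x\in\{0,1\}^V$, the size of the cut defined by $x$ is $x^{\mathsf T}Lx$.

The states are $0$, the set $V$, a copy $V'$ of $V$, and one more state $\omega$. The source moves through $0\to u\to v'\to\omega\to0$, where $u\in V$ and $v'\in V'$ are independent and uniform. Let $s_\omega=1/2$, and let all other success probabilities be $1$. For $u,v\in V$ and $j\ne0$, set
$$C_{0,j}=2,\qquad C_{v',0}=1,\qquad C_{v',u}=1+L_{vu}\ge0,\qquad C_{\omega,v'}=2.$$
All other costs are zero.

By Lemma 2, it suffices to consider set policies $S$. If $0\notin S$, the average cost per period is at least $2$. If $0\in S$, let $x$ and $x'$ be the indicator vectors of $S\cap V$ and $S\cap V'$. Given $u$ and $v'$, the expected cost of a period is
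$$(1-x'_v)(1+L_{vu}x_u)+2(1-a_\omega)x'_v.$$
It is best to sample $\omega$, so that $a_\omega=1/2$. Since the columns of $L$ sum to zero, averaging over $u$ and $v'$ gives $1-x'^{\mathsf T}Lx/n^2$.

The matrix $L$ is positive semidefinite, so
$$x'^{\mathsf T}Lx\le\sqrt{(x^{\mathsf T}Lx)(x'^{\mathsf T}Lx')}\le\operatorname{maxcut}(G).$$
Equality holds when $x=x'$ defines a maximum cut. The optimal value of (10) is therefore $\frac14\big(1-\operatorname{maxcut}(G)/n^2\big)$. ∎
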